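\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\let\leq\leqslant
\let\geq\geqslant
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Np}{\mathbb N_+}
\newcommand{\calT}{\mathcal T}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{A Short Stability Proof for Online Data-Driven Adaptive Control
of Linear Time-Varying Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the stability theorem of Liu, Chen, and Eising for online data-driven adaptive control. The plant is linear with Lipschitz time-varying matrices, and its input matrix and the exciting signal are bounded. The closed loop is then practically globally exponentially stable, provided that the design inequality is feasible at every gain update and that the resulting Lyapunov matrices obey uniform bounds and a growth condition. The proof evaluates the design inequality at one vector and then bounds a matrix product. It needs neither Schur complements nor a time-weighted Lyapunov function. It also covers the period before the first update and corrects the constants of the original estimate. Examples show that the corrections are needed, as is the bound on the input matrix, which the original statement leaves implicit.
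\end{abstract}

\section{Introduction}

A stabilizing feedback can often be computed from measured trajectories without first building a model. For linear time-invariant systems, this line of work builds on the \textit{fundamental lemma} \cite{Willems}. For instance, \cite{DePersis} obtains feedback gains from data-dependent linear matrix inequalities (LMIs), and \cite{Slemma,QMI} treat noisy data by matrix versions of the S-lemma.

For linear time-varying (LTV) systems, data become outdated and the design has to be repeated online. In \cite{LCE}, Liu, Chen, and Eising introduce online data-driven adaptive control (ODDAC), which solves an LMI on a window of recent data at regular intervals. Their main theorem asserts practical global exponential stability when the plant matrices are Lipschitz in time, every LMI is feasible, and the Lyapunov matrices obey uniform bounds and a growth condition. Later, \cite{IP} triggers the updates by events, and \cite{XBA} uses prior knowledge of the plant to obtain a recursively feasible predictive scheme. These two works analyze different controllers, and the only earlier proof of the ODDAC theorem known to us is that of \cite{LCE}. It has two stages. The first derives a Lyapunov inequality from the LMI through three quadratic matrix inequalities and two Schur complements. The second builds a time-weighted Lyapunov function and estimates it separately between updates and at updates.

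This paper replaces the first stage by one substitution, and the second by counting the factors of a matrix product. We prove practical global exponential stability under the hypotheses of \cite{LCE}, including the bound on the input matrix that is used there implicitly. The explicit estimate printed in \cite{LCE} does not hold in general. Ours does under these hypotheses, and it implies the printed one when the initial gain keeps its contraction rate until the first update and the upper bound on the Lyapunov matrices is at least one. We show that neither proviso can be dropped.

The tools are classical. The controller, the LMI, and the bound on the data residual come from \cite{LCE}, where the LMI follows \cite{Slemma,QMI}. Our substitution combines the easy direction of the S-procedure with the completion of squares that underlies Schur complements \cite{Boyd}. Counting decay factors against jump factors is the usual dwell-time argument \cite{HM,Liberzon}. Its closest discrete-time relative known to us is the state bound for \textit{sequentially strongly stable} policies \cite{Cohen18,Cohen19}, in which the norm changes only slightly at each step. Our contribution is the shorter route through these ideas, together with the corrections. No result of these references is used without proof.

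\textit{Notation.} We write $\N=\{0,1,\dots\}$ and $\Np=\N\setminus\{0\}$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $\preceq$ is the semi-definite order. Blocks are stacked vertically by $\col(\cdot)$ and diagonally by $\diag(\cdot)$. Given positive definite matrices $P_i$, we put $|\xi|_i:=(\xi^\top P_i\xi)^{1/2}$.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:update} recalls the controller and states the contraction implied by its LMI. Section~\ref{sec:stability} states the theorem and compares it with the original, and Section~\ref{sec:examples} gives the examples. Section~\ref{sec:conclusion} concludes, and the Appendix contains the complete proof.

\section{Preliminaries}\label{sec:prelim}

The plant has state $x(t)\in\R^n$, input $u(t)\in\R^m$, and dynamics
\begin{equation}\label{sys}
x(t+1)=A(t)x(t)+B(t)u(t)=G(t)z(t),
\end{equation}
where $t\in\N$, $G(t):=[A(t)\ \ B(t)]$, and $z(t):=\col(x(t),u(t))$. The first two assumptions are those of \cite{LCE}.

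\begin{assumption}[Rate of variation]\label{ass:lip}
For some $L\geq0$, we have $\|G(t)-G(s)\|\leq L|t-s|$ whenever $t,s\in\N$.
\end{assumption}

\begin{assumption}[Initialization]\label{ass:init}
Every pair $(A(t),B(t))$ is controllable. A rate $\lambda\in(0,1)$, a gain $K_0$, and a matrix $P_0\succ0$ are given, and $|(A(0)+B(0)K_0)\xi|_0\leq\sqrt\lambda\,|\xi|_0$ for all $\xi\in\R^n$.
\end{assumption}

The theorem in \cite{LCE} also contains a constant $\bar B$. It is not defined there, but the proof uses it as a bound on $\|B(t)\|$. We make this explicit.

\begin{assumption}[Input matrix]\label{ass:B}
There is $\bar B<\infty$ with $\|B(t)\|\leq\bar B$ for all $t$ in the data windows defined below.
\end{assumption}

A closed-loop system is called \emph{practically globally exponentially stable} (pGES) if all its solutions obey
\begin{equation*}
|x(t)|\leq c_1e^{-c_2t}|x(0)|+c_3,\qquad t\in\N,
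\end{equation*}
with common constants $c_1,c_2,c_3>0$.

\section{Data-driven gain update}\label{sec:update}

\subsection{The periodic control law}

Fix integers $1\leq T^W<T$. The $i$th period is $\calT_i:=\{iT,\dots,(i+1)T-1\}$, $i\in\N$. For $i\in\Np$, the $i$th data window is $\{iT-T^W,\dots,iT-1\}$. The input is
\begin{equation}\label{law}
u(t)=K_ix(t)+v(t),\qquad t\in\calT_i,
\end{equation}
where the exciting signal satisfies $|v(t)|\leq\bar v$ and vanishes outside the windows. With $F(t):=A(t)+B(t)K_i$ for $t\in\calT_i$, the closed loop reads
\begin{equation}\label{loop}
x(t+1)=F(t)x(t)+B(t)v(t).
\end{equation}

\subsection{The LMI as a scalar inequality}

The $i$th window supplies
\begin{align*}
Z_i&:=\begin{bmatrix}z(iT-T^W)&\cdots&z(iT-1)\end{bmatrix},\\
X_i^+&:=\begin{bmatrix}x(iT-T^W+1)&\cdots&x(iT)\end{bmatrix},\\
\pi_i&:=L^2\textstyle\sum_{k=1}^{T^W}k^2|z(iT-k)|^2.
\end{align*}
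At time $iT$, the controller looks for $\alpha_1,\alpha_2\geq0$, $Q_i\succ0$, and $L_i\in\R^{m\times n}$ such that
\begin{equation}\label{LMI}
\bar M-\alpha_1\bar N_1-\alpha_2\bar N_2\succeq0,
\end{equation}
and sets $P_i:=Q_i^{-1}$ and $K_i:=L_iP_i$. Here, with $Y_i:=\col(Q_i,L_i)$ and $D_i:=\col(X_i^+,-Z_i,0,0)$,
\begin{align*}
\bar M&:=\begin{bmatrix}
\lambda Q_i&0&0&0\\0&0&0&Y_i\\0&0&0&Y_i\\0&Y_i^\top&Y_i^\top&Q_i
\end{bmatrix},\\
\bar N_1&:=\diag(\pi_iI,0,0,0)-D_iD_i^\top,\\
\bar N_2&:=\diag(L^2T^2I,0,-I,0).
\end{align*}
The blocks have sizes $n$, $n+m$, $n+m$, $n$. This is exactly \cite[(15)]{LCE}, with state and input blocks grouped together. By the definition of semi-definiteness, \eqref{LMI} says that
\begin{align}
&\lambda y^\top Q_iy+2(p+r)^\top Y_i\eta+\eta^\top Q_i\eta\nonumber\\
&\qquad\geq\alpha_1\big(\pi_i|y|^2-|(X_i^+)^\top y-Z_i^\top p|^2\big)\nonumber\\
&\qquad\quad+\alpha_2\big(L^2T^2|y|^2-|r|^2\big)\label{form}
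\end{align}
for every vector $\col(y,p,r,\eta)$. One choice of this vector, given in the Appendix, yields the following.

\begin{proposition}[Contraction after an update]\label{prop}
Let Assumption~\ref{ass:lip} hold, and let $P_i,K_i$ come from a solution of \eqref{LMI} for some $i\in\Np$. Then
\begin{equation}\label{contraction}
|F(t)\xi|_i\leq\sqrt\lambda\,|\xi|_i,\qquad t\in\calT_i,\ \xi\in\R^n.
\end{equation}
\end{proposition}

\section{Stability analysis}\label{sec:stability}

\subsection{The stability theorem}

No LMI is solved for the period $\calT_0$, and Assumption~\ref{ass:init} gives contraction only at $t=0$. We therefore let $\gamma$ be the least number in $[1,\infty)$ such that
\begin{equation}\label{gamma}
|F(t)\xi|_0\leq\gamma\sqrt\lambda\,|\xi|_0,\qquad t\in\calT_0,\ \xi\in\R^n.
\end{equation}
This is not an extra hypothesis. The number $\gamma$ exists because $\calT_0$ is finite, and it depends on neither $x(0)$ nor $v$.

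\begin{theorem}[Practical exponential stability]\label{thm}
Let Assumptions~\ref{ass:lip}--\ref{ass:B} hold, and fix $\hat\lambda\in[\lambda,1)$ and $\sigma_1,\sigma_2>0$. Take any solution of \eqref{sys}, \eqref{law} along which $P_i,K_i$ are obtained from \eqref{LMI} for every $i\in\Np$, and
\begin{gather}
\sigma_1I\preceq P_i\preceq\sigma_2I,\label{sandwich}\\
P_{i+1}\preceq(\hat\lambda/\lambda)^TP_i\label{jump}
\end{gather}
for every $i\in\N$. Then, with $c:=\gamma^T\sqrt{\sigma_2/\sigma_1}$,
\begin{equation}\label{bound}
|x(t)|\leq c\,\hat\lambda^{\frac t2}|x(0)|
+c\Big(\frac{\hat\lambda}{\lambda}\Big)^{\frac{T-1}2}
\frac{\bar B\bar v}{1-\sqrt{\hat\lambda}}
\end{equation}
for all $t\in\N$. In particular, if these conditions hold along all solutions, the closed-loop system is pGES.
\end{theorem}

The proof is in the Appendix.

\subsection{Comparison with the original statement}

The hypotheses and the pGES conclusion are those of \cite[Theorem~IV.1]{LCE}, with $\bar B$ read as in Assumption~\ref{ass:B}. The estimate printed there is
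\begin{equation}\label{printed}
|x(t)|\leq\frac{\sigma_2}{\sqrt{\sigma_1}}\hat\lambda^{\frac t2}|x(0)|
+\sqrt{\frac{\sigma_2}{\sigma_1}}\Big(\frac{\hat\lambda}{\lambda}\Big)^{\frac T2}
\frac{\bar B\bar v}{1-\sqrt{\hat\lambda}}.
\end{equation}
If $\gamma=1$ and $\sigma_2\geq1$, then \eqref{bound} implies \eqref{printed}. The argument in \cite{LCE} relies on both conditions. It applies \eqref{contraction} also for $i=0$ (see \cite[(36)]{LCE}), which amounts to $\gamma=1$. Moreover, it produces the leading coefficient $\sqrt{\sigma_2/\sigma_1}$, which is at most the printed one only when $\sigma_2\geq1$. Section~\ref{sec:examples} shows that \eqref{printed} can fail if either condition is removed.

\begin{remark}[A computable bound on $\gamma$]
The proof of Theorem~\ref{thm} takes from Assumption~\ref{ass:init} only the data $\lambda,K_0,P_0$. The inequality in that assumption serves to bound $\gamma$. Indeed, $F(t)=F(0)+(G(t)-G(0))\col(I,K_0)$ on $\calT_0$, so the triangle inequality and \eqref{sandwich} give
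\begin{equation*}
\gamma\leq1+L(T-1)\sqrt{\frac{\sigma_2(1+\|K_0\|^2)}{\lambda\sigma_1}}.
\end{equation*}
\end{remark}

\section{Examples}\label{sec:examples}

This section justifies the differences between Theorem~\ref{thm} and the original statement. It plays no part in the proof.

Let $n=m=3$, $T=10$, $T^W=6$, $L=1/100$, and $\lambda=\hat\lambda=1/4$. Take $A(t)=0$ and $B(t)=b(t)I$, where $b\geq1$ has Lipschitz constant $L$ and $b(0)=1$. For some $\sigma>0$, put $P_i=\sigma I$ for all $i\in\N$, and
\begin{equation*}
K_0=\frac12\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},
\qquad K_i=0\quad(i\in\Np).
\end{equation*}
Assumptions~\ref{ass:lip} and~\ref{ass:init} hold, and so do \eqref{sandwich} and \eqref{jump} with $\sigma_1=\sigma_2=\sigma$.

Since $K_0^3=0$ and the later gains vanish, every window starts at the zero state, whatever $x(0)$ is. Choose $v$ so that the inputs in each window are $e_1,0,e_2,0,e_3,0$, where the $e_j$ are the standard basis vectors. (Giving them random signs changes none of the estimates below.) The states in the window are then $0,\beta_1e_1,0,\beta_2e_2,0,\beta_3e_3$, with $\beta_j=b(10i-8+2j)$, and $x(10i)=0$. The required signal is $v=u-K_0x$ in the first window and $v=u$ in the others. It does not depend on $x(0)$, and we may take $\bar v=1$.

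We now check that these gains come from \eqref{LMI}. Let $\beta:=\min_j\beta_j\geq1$. Each column of $Z_i$ has norm at most $2\beta$, so $\pi_i\leq91L^2(2\beta)^2\leq\beta^2/25$. Let $p_1,r_1$ consist of the first three entries of $p,r$. The second, fourth, and sixth samples give
\begin{equation*}
|(X_i^+)^\top y-Z_i^\top p|^2\geq\beta^2|p_1|^2.
\end{equation*}
With $Q_i=I$, $L_i=0$, $\alpha_1=2/\beta^2$, and $\alpha_2=2$, the left side of \eqref{form} minus the right side is thus at least
\begin{equation*}
\big(\tfrac14-\tfrac2{25}-\tfrac1{50}\big)|y|^2+|\eta+p_1+r_1|^2+|p_1-r_1|^2\geq0.
\end{equation*}
Dividing $Q_i,\alpha_1,\alpha_2$ by $\sigma$ gives a solution with $P_i=\sigma I$. Hence all hypotheses stated in \cite{LCE} hold for every initial state, and \eqref{printed} reads
\begin{equation}\label{ex}
|x(t)|\leq\sqrt\sigma\,2^{-t}|x(0)|+2\bar B.
\end{equation}

\textit{1) Unbounded input matrix.} Let $b(t)=1+t/100$. Then $|x(10i-1)|=b(10i-2)\to\infty$, so pGES fails without Assumption~\ref{ass:B}.

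\textit{2) Drift in the first period.} Let $\sigma=1$ and $b(t)=1.01$ for $t\geq1$, so that $\gamma=\bar B=1.01$. From $x(0)=1000e_3$ we get $|x(2)|=252.5$, whereas \eqref{ex} allows at most $252.02$.

\textit{3) The leading coefficient.} Let $\sigma=1/4$ and $b\equiv1$, so that $\gamma=\bar B=1$. Then \eqref{ex} fails at $t=0$ whenever $|x(0)|>4$.

\section{Conclusion}\label{sec:conclusion}

The stability theorem for ODDAC, with its constants corrected, follows from one evaluation of the design LMI and one product estimate. As in \cite{LCE}, feasibility of \eqref{LMI}, \eqref{sandwich}, and \eqref{jump} at every update is assumed. Conditions on the plant and the excitation that ensure it are not addressed here.

\appendix

\textit{Proof of Proposition~\ref{prop}.} Fix $t\in\calT_i$ and $\xi\in\R^n$, and evaluate \eqref{form} at
\begin{align*}
y&=P_iF(t)\xi,&p&=G(iT)^\top y,\\
\eta&=-\lambda P_i\xi,&r&=(G(t)-G(iT))^\top y.
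\end{align*}
By \eqref{sys}, the entries of $(X_i^+)^\top y-Z_i^\top p$ are
\begin{equation*}
y^\top\big(G(iT-k)-G(iT)\big)z(iT-k),\qquad1\leq k\leq T^W.
\end{equation*}
By Assumption~\ref{ass:lip}, their squares sum to at most $\pi_i|y|^2$, and $|r|\leq LT|y|$. So the right side of \eqref{form} is non-negative. Since $(p+r)^\top Y_i=y^\top G(t)Y_i=y^\top F(t)Q_i$, the left side equals
\begin{equation*}
\lambda|F(t)\xi|_i^2-2\lambda|F(t)\xi|_i^2+\lambda^2|\xi|_i^2.
\end{equation*}
Therefore $|F(t)\xi|_i^2\leq\lambda|\xi|_i^2$.\hfill$\square$

\medskip
\textit{Proof of Theorem~\ref{thm}.} Fixing the solution fixes all the gains, and hence the matrices $F(t)$. Put $\Phi(t,s):=F(t-1)\cdots F(s)$ for $s<t$, and $\Phi(t,t):=I$. By \eqref{loop},
\begin{equation}\label{voc}
x(t)=\Phi(t,0)x(0)+\sum_{s=1}^{t}\Phi(t,s)B(s-1)v(s-1).
\end{equation}
Let $s\leq t$ with $s\in\calT_j$ and $t\in\calT_i$, and write $\rho:=\hat\lambda/\lambda\geq1$. Apply the $t-s$ factors of $\Phi(t,s)$ to a vector in turn, always measuring it in the norm of the current period. By \eqref{contraction} and \eqref{gamma}, each factor multiplies the length by at most $\sqrt\lambda$, with an extra $\gamma$ for at most $T$ of them. By \eqref{jump}, each of the $i-j$ changes of norm multiplies it by at most $\rho^{T/2}$. Using \eqref{sandwich} at both ends, and then $iT\leq t$, we obtain
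\begin{equation*}
\|\Phi(t,s)\|\leq c\,\lambda^{\frac{t-s}2}\rho^{\frac{iT-jT}2}
\leq c\,\hat\lambda^{\frac{t-s}2}\rho^{\frac{s-jT}2}.
\end{equation*}
The number $s-jT$ is zero for $s=0$ and never exceeds $T-1$. Insert this bound and $|B(s-1)v(s-1)|\leq\bar B\bar v$ in \eqref{voc}. Summing the geometric series gives \eqref{bound}. Its constants do not depend on the solution, so pGES follows with $c_2=-\frac12\ln\hat\lambda$.\hfill$\square$

\end{document}
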